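\documentclass{article}

\usepackage{amsmath,latexsym,amssymb}
\usepackage[colorlinks=true]{hyperref}
\usepackage{geometry}
\newcommand{\Rank}{\ensuremath{\mathrm{Rank}}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\Large{\textbf{A Short Proof of the Feedback Implementation of Bilinear Hamiltonian Interactions between Linear Quantum Stochastic Systems}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Grivopoulos and Petersen showed that a bilinear Hamiltonian interaction of rank $r$ between two Linear Quantum Stochastic Systems (LQSSs) can be implemented by a delay-free feedback loop with any number $m \geq \lceil r/2 \rceil$ of channels. We give a short proof of their theorem, based on one cancellation in the loop equations and one rank factorization. The proof also shows that any well-posed symplectic loop gain can be prescribed in advance. For the gain $-I$, the self-Hamiltonians of the two systems stay unchanged.
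\end{abstract}

\section{Introduction}
\label{sec:intro}

A Linear Quantum Stochastic System (LQSS) describes finitely many quantum oscillators with a quadratic Hamiltonian and linear couplings to bosonic fields. Such descriptions are common in quantum optics \cite{garzol00} and in coherent feedback control \cite{jamnurpet08}, and they are made precise by quantum stochastic calculus \cite{hudpar84}.

Two LQSSs can influence each other by exchanging fields, or directly, through a term in their joint Hamiltonian that is bilinear in their variables. Direct couplings appear in network synthesis \cite{nurjamdoh09} and in the design of coherent controllers and observers \cite{zhajam11,pet14}. They are hard to build for systems with many modes, so one would like to obtain them from field connections.

Nurdin \cite[Lemma 6 and Corollary 7]{nur10} did this for a pair of single-mode oscillators, using a one-channel loop and the network rules of \cite{goujam09}. He fixes the loop phases and one of the two coupling matrices, and solves a linear equation for the other. Applied to every pair of modes of two systems with $n_A$ and $n_B$ modes, this takes up to $n_A n_B$ channels. Grivopoulos and Petersen \cite[Theorem 1]{gripet16} proved that $\lceil r/2 \rceil$ channels suffice, where $r$ is the rank of the interaction matrix.\footnote{A journal version appeared as \cite{gripet18}. We have not consulted its text, and our comparisons refer to \cite{gripet16}.} They eliminate the loop by a block matrix inversion and a Cayley transform, which leads to a matrix equation for the couplings. To solve that equation, they develop a rearranged singular value decomposition, diagonalize a symmetric parameter by an orthogonal matrix which they require to be symplectic, and impose a block structure that yields scalar equations. Later, Gough, Grivopoulos and Petersen \cite{gougripet17} computed the Hamiltonian of an isolated loop in a general, possibly non-linear, network with unitary scattering. They realize a sum of product interactions with one loop per term, and do not derive the bound $\lceil r/2 \rceil$.

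In this paper, we give a short proof of the full theorem of \cite{gripet16}, see Theorem \ref{thm:main}. The main saving comes from treating the loop gain as given, rather than as a third unknown. The equation for the couplings then only asks that a matrix of rank $r$ factor through $\mathbb{R}^{2m}$, where $m$ is the number of channels. It is solved by choosing a basis of a column space, and none of the decompositions above is needed. We also shorten the elimination of the loop: when the denominator of the Cayley transform is cleared, the loop equation is already in solved form.

The model, the Cayley parametrization and the parameter relations are those of \cite{gripet16}, and our existence argument can be seen as a multi-mode form of \cite[Lemma 6]{nur10}. The simplest choice of gain, a phase shift by $\pi$ in each channel, belongs to the family of solutions in \cite{gripet16}, although it is not singled out there. That this phase causes no frequency shift in a looped cavity can be read from \cite[Section IV.A]{gougripet17}. Sign reversals also serve to cancel back-action in multi-pass schemes \cite{kar19}.

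Section \ref{sec:background} fixes the notation and the two models. The theorem and its proof are in Section \ref{sec:main}, followed by a converse. In Section \ref{sec:example}, we solve the numerical example of \cite{gripet16} in closed form.

\section{Background Material}
\label{sec:background}

\subsection{Notation and terminology}

All matrices below are real, and we follow the conventions of \cite{gripet16}.
\begin{enumerate}
\item We write $\J_{2k}=\bigl(\begin{smallmatrix} 0 & I_k \\ -I_k & 0 \end{smallmatrix}\bigr)$, and usually drop the subscripts of $\J$ and of the identity $I$. Note that $\J^{\top}=-\J$ and $\J^2=-I$.
\item The $\sharp$-\emph{adjoint} of a $2k \times 2l$ matrix $M$ is $M^{\sharp}=-\J_{2l}M^{\top}\J_{2k}$. This operation is linear, and its definition gives $I^{\sharp}=I$, $(MN)^{\sharp}=N^{\sharp}M^{\sharp}$, $(M^{\sharp})^{\sharp}=M$, and
\begin{equation}
(\J M)^{\top}=-\J M^{\sharp}. \label{eq:transpose}
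\end{equation}
\item A $2k \times 2k$ matrix $M$ is \emph{symplectic} if $M^{\sharp}=M^{-1}$, and $\sharp$-\emph{skew-symmetric} if $M^{\sharp}=-M$.
\end{enumerate}

\subsection{Linear Quantum Stochastic Systems}

A LQSS with $n$ modes and $m$ channels is specified by a symmetric $2n \times 2n$ Hamiltonian matrix $R$, an arbitrary $2m \times 2n$ coupling matrix $C$, and a symplectic $2m \times 2m$ matrix $D$. Let $x$ be the vector of its position and momentum operators, and let $\cU$ and $\cY$ be the vectors of its input and output field quadratures, two per channel. They obey the Quantum Stochastic Differential Equations (QSDEs)
\[
dx=(\J R-\tfrac12 C^{\sharp}C)\,x\,dt-C^{\sharp}D\,d\cU, \qquad d\cY=Cx\,dt+D\,d\cU .
\]
We shall only take linear combinations of such equations, so no stochastic calculus is required.

\subsection{Field-Mediated and Hamiltonian Interactions}

Let $\bar A$ and $\bar B$ be LQSSs with $n_A$ and $n_B$ modes, and parameters $(\bar R_k,\bar C_k,\bar D_k)$. From now on, the index $k$ takes the values $A$ and $B$. Coupling them by the Hamiltonian $\bar x_A^{\top}\bar R_{AB}\bar x_B$, with $\bar R_{AB}\in\mathbb{R}^{2n_A\times 2n_B}$, gives the \emph{direct model}
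\begin{align}
d\bar x_A &= [\J\bar R_A-\tfrac12\bar C_A^{\sharp}\bar C_A]\,\bar x_A\,dt+\J\bar R_{AB}\,\bar x_B\,dt-\bar C_A^{\sharp}\bar D_A\,d\bar{\cU}_A, \label{eq:DA}\\
d\bar x_B &= [\J\bar R_B-\tfrac12\bar C_B^{\sharp}\bar C_B]\,\bar x_B\,dt+\J\bar R_{AB}^{\top}\,\bar x_A\,dt-\bar C_B^{\sharp}\bar D_B\,d\bar{\cU}_B, \label{eq:DB}\\
d\bar{\cY}_k &= \bar C_k\bar x_k\,dt+\bar D_k\,d\bar{\cU}_k . \label{eq:Dout}
\end{align}

The \emph{feedback model} consists of LQSSs $A$ and $B$ with the same numbers of modes and the same external ports as $\bar A$ and $\bar B$. System $k$ has Hamiltonian matrix $R_k$, and $m$ further channels with coupling matrix $C_k\in\mathbb{R}^{2m\times 2n_k}$. These channels form a loop with a symplectic $2m\times 2m$ gain $\Sigma$:
\begin{align}
dx_k &= [\J R_k-\tfrac12\bar C_k^{\sharp}\bar C_k]\,x_k\,dt-\tfrac12 C_k^{\sharp}\,(C_kx_k\,dt+2\,d\cU_k)-\bar C_k^{\sharp}\bar D_k\,d\bar{\cU}_k, \label{eq:Fstate}\\
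d\bar{\cY}_k &= \bar C_k x_k\,dt+\bar D_k\,d\bar{\cU}_k, \label{eq:Fout}\\
d\cY_k &= C_kx_k\,dt+d\cU_k, \label{eq:Fport}\\
d\cU_A &= d\cY_B, \qquad d\cU_B=\Sigma\,d\cY_A . \label{eq:Floop}
\end{align}
These are equations (7)--(13) of \cite{gripet16}, with the interconnection written in differential form. As there, propagation delays are neglected. In (\ref{eq:Fstate}) we have collected the two terms containing $C_k$ into one, which we call the \emph{loop term} of system $k$.

The feedback model is \emph{well-posed} if the four equations (\ref{eq:Fport})--(\ref{eq:Floop}) have a unique solution for $d\cU_k$ and $d\cY_k$ in terms of $x_A$ and $x_B$. It \emph{realizes} the direct model if, in addition, substitution of this solution turns (\ref{eq:Fstate})--(\ref{eq:Fout}) into (\ref{eq:DA})--(\ref{eq:Dout}), coefficient by coefficient, with $\bar x_k=x_k$.

\section{Bilinear Hamiltonian Interactions via Feedback}
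\label{sec:main}

The statement below contains \cite[Theorem 1]{gripet16}, which asserts the existence of a suitable triple $(C_A,C_B,X)$. The invertibility of $X+I$ is implicit there, in the formula for $\Sigma$.

\begin{theorem}\label{thm:main}
Let $\bar R_{AB}\in\mathbb{R}^{2n_A\times 2n_B}$ be arbitrary, and let $m\geq\lceil\frac12\Rank(\bar R_{AB})\rceil$. Let $X$ be any real $\sharp$-skew-symmetric $2m\times 2m$ matrix with $X+I$ invertible, for instance $X=0$. Then there are $C_A\in\mathbb{R}^{2m\times 2n_A}$ and $C_B\in\mathbb{R}^{2m\times 2n_B}$ such that
\begin{equation}
\bar R_{AB}=\tfrac12\J C_A^{\sharp}(X+I)C_B . \label{eq:RAB}
\end{equation}
For every such pair, the formulas
\begin{align}
R_k &= \bar R_k-\tfrac12\J C_k^{\sharp}XC_k, \qquad k=A,B, \label{eq:Rk}\\
\Sigma &= (X-I)(X+I)^{-1} \label{eq:Sigma}
\end{align}
define symmetric matrices $R_A$, $R_B$ and a symplectic matrix $\Sigma$, for which the feedback model (\ref{eq:Fstate})--(\ref{eq:Floop}) is well-posed and realizes the direct model (\ref{eq:DA})--(\ref{eq:Dout}).
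\end{theorem}
\textbf{Proof:} Suppose first that $C_A$ and $C_B$ satisfy (\ref{eq:RAB}). The matrices $X\pm I$ commute and $(X\pm I)^{\sharp}=-(X\mp I)$, so both are invertible and $\Sigma^{\sharp}=(X-I)^{-1}(X+I)=\Sigma^{-1}$. Transposing (\ref{eq:Rk}) and (\ref{eq:RAB}) by means of (\ref{eq:transpose}) gives $R_k^{\top}=R_k$ and
\begin{equation}
\bar R_{AB}^{\top}=\tfrac12\J C_B^{\sharp}(X-I)C_A . \label{eq:RBA}
\end{equation}

Put $a=C_Ax_A\,dt$ and $b=C_Bx_B\,dt$. The first three equations in (\ref{eq:Fport})--(\ref{eq:Floop}) amount to $d\cY_A=d\cU_A+a$, $d\cY_B=d\cU_A$, and $d\cU_B=d\cU_A-b$. The fourth, multiplied by $X+I$, then reads
\[
(X+I)(d\cU_A-b)=(X-I)(d\cU_A+a).
\]
The terms $X\,d\cU_A$ cancel, leaving $2\,d\cU_A=(X-I)a+(X+I)b$. Hence the model is well-posed, and the loop terms of $A$ and $B$ are
\begin{equation}
-\tfrac12C_A^{\sharp}\,[Xa+(X+I)b] \qquad\text{and}\qquad -\tfrac12C_B^{\sharp}\,[Xb+(X-I)a]. \label{eq:loopterms}
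\end{equation}
By (\ref{eq:RAB}), (\ref{eq:Rk}), (\ref{eq:RBA}) and $\J^2=-I$, these equal
\[
\J\,[(\bar R_A-R_A)x_A+\bar R_{AB}x_B]\,dt \qquad\text{and}\qquad \J\,[(\bar R_B-R_B)x_B+\bar R_{AB}^{\top}x_A]\,dt .
\]
Thus (\ref{eq:Fstate}) becomes (\ref{eq:DA})--(\ref{eq:DB}), while (\ref{eq:Fout}) is already (\ref{eq:Dout}).

It remains to find $C_A$ and $C_B$. The column space of $-2\J\bar R_{AB}$ has dimension $\Rank(\bar R_{AB})\leq 2m$. Form a $2n_A\times 2m$ matrix $F$ from a basis of this space, padded with zero columns. Then $-2\J\bar R_{AB}=FG$ for some $2m\times 2n_B$ matrix $G$, and
\begin{equation}
C_A=F^{\sharp}, \qquad C_B=(X+I)^{-1}G \label{eq:solution}
\end{equation}
give $\frac12\J C_A^{\sharp}(X+I)C_B=\frac12\J FG=\bar R_{AB}$. $\blacksquare$

\medskip
For $X=0$, the parameters are simply
\[
\Sigma=-I, \qquad R_A=\bar R_A, \qquad R_B=\bar R_B, \qquad C_A=F^{\sharp}, \qquad C_B=G .
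\]
So the only changes to the two systems are the added ports, and the static network is a phase shift by $\pi$ in each channel.

The proof in \cite{gripet16} exhibits a multi-parameter family of solutions. None of them is lost here, because (\ref{eq:solution}) works for every factorization $-2\J\bar R_{AB}=FG$ of inner dimension $2m$, and we have the following converse. It is not needed for the theorem.

\begin{corollary}\label{cor:converse}
If a well-posed feedback model (\ref{eq:Fstate})--(\ref{eq:Floop}) realizes the direct model, then $m\geq\lceil\frac12\Rank(\bar R_{AB})\rceil$. Moreover, its parameters are given by (\ref{eq:Rk}), (\ref{eq:Sigma}) and (\ref{eq:solution}), for some $X$ as in Theorem \ref{thm:main} and some factorization $-2\J\bar R_{AB}=FG$ of inner dimension $2m$.
\end{corollary}
\textbf{Proof:} With $a$ and $b$ as above, (\ref{eq:Fport})--(\ref{eq:Floop}) reduce to $(I-\Sigma)\,d\cU_A=\Sigma a+b$, so well-posedness means that $I-\Sigma$ is invertible. Let $X=(I+\Sigma)(I-\Sigma)^{-1}$. Then $X+I=2(I-\Sigma)^{-1}$ and $X-I=2\Sigma(I-\Sigma)^{-1}$, which gives (\ref{eq:Sigma}). Since $\Sigma$ is symplectic, $X^{\sharp}=(I-\Sigma^{-1})^{-1}(I+\Sigma^{-1})=-X$.

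The expressions (\ref{eq:loopterms}) were derived from (\ref{eq:Sigma}) alone, so they apply here. Comparing the coefficients of $x_A$ and $x_B$ with those in (\ref{eq:DA})--(\ref{eq:DB}) yields (\ref{eq:RAB}) and (\ref{eq:Rk}). Hence $-2\J\bar R_{AB}=FG$ with $F=C_A^{\sharp}$ and $G=(X+I)C_B$, and in particular $\Rank(\bar R_{AB})\leq 2m$. $\blacksquare$

\medskip
The first paragraph of this proof also shows that every symplectic gain $\Sigma$ with $I-\Sigma$ invertible can be prescribed in Theorem \ref{thm:main}, independently of $\bar R_{AB}$.

\section{An Illustrative Example}
\label{sec:example}

We take the data of \cite[Section 4]{gripet16}, namely $n_A=2$, $n_B=3$, and
\[
\bar R_{AB}=\left(\begin{array}{rrrrrr}
4&-7&7&0&2&0\\
1&-5&5&-4&1&5\\
9&-6&0&0&2&9\\
12&-8&2&4&3&4
\end{array}\right).
\]
The first three rows $\rho_1,\rho_2,\rho_3$ are independent and the fourth is $\rho_1-\rho_2+\rho_3$, so $m=2$ is the least possible number of channels. Since $m=n_A$, we may use the trivial factorization $F=I_4$, $G=-2\J\bar R_{AB}$. With $X=0$, we get $\Sigma=-I_4$, $R_A=\bar R_A$, $R_B=\bar R_B$, $C_A=I_4$, and
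\[
C_B=\left(\begin{array}{rrrrrr}
-18&12&0&0&-4&-18\\
-24&16&-4&-8&-6&-8\\
8&-14&14&0&4&0\\
2&-10&10&-8&2&10
\end{array}\right).
\]
The gain chosen in \cite{gripet16} is $\Sigma=-\J$, which corresponds to $X=-\J$. In that case $(X+I)^{-1}=\frac12(I+\J)$, and the same factorization gives
\[
C_A=I_4, \qquad C_B=(I-\J)\bar R_{AB}, \qquad R_A=\bar R_A-\tfrac12I_4, \qquad R_B=\bar R_B-\bar R_{AB}^{\top}\bar R_{AB}.
\]

\end{document}
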